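# Jumps of the optimal controls in elliptic problems with pointwise control and state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the controls that satisfy the first order optimality system of a problem governed by $-\Delta y+a_0(x,y)=u$, with a Tikhonov term in the cost and the constraints $\alpha\le u\le\beta$ and $|y|\le\delta$ in $K$, where $\delta>0$. Assuming that $a_0$, $\alpha$ and $\beta$ are Hölder continuous, we determine all the discontinuities of such a control in the interior of $K$. In dimension two there are none. In dimension three we give an exact formula for the jump at every point. A jump requires the Hessian of the state to have rank two, and the discontinuities lie on countably many Lipschitz curves. Examples with $C^\infty$ data show that they can occur with a countable active set, can fill a set of positive length, and can persist for an interval of values of $\delta$.

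**Keywords:** optimal control, semilinear elliptic equations, pointwise state constraints, regularity of optimal controls, potential theory.

## 1. Introduction

We are concerned with the continuity of optimal controls for semilinear elliptic problems with pointwise bounds on the control and the state. Casas (2009) showed that the optimality system holds for strongly stable problems, that is, those admitting an exact penalization of the state constraint. He also studied the regularity of the local solutions. Under suitable assumptions they are continuous outside the set $K_\delta$ where the state constraint is active, and the strict ones belong to $H^1(\Omega)$. They are Lipschitz if $K_\delta$ is finite; see also Casas (2008). On the other hand, Casas and Tröltzsch (2010) constructed a discontinuous optimal control with $K_\delta$ countable. Later, Casas, Mateos and Vexler (2014) gave conditions under which the multiplier belongs to $H^{-1}(\Omega)$.

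These results do not describe the control on an infinite active set. If the data are regular, at which points of $K_\delta$ does the control jump, and by how much?

We answer this question for the Laplace operator, a cost with a Tikhonov term and Hölder data, at the interior points of the set $K$ where the state constraint is imposed. For $K=\bar\Omega$ this covers the whole active set. In the plane the control $\bar u$ is continuous at all these points. In dimension three, let $x_0$ be such a point with $\bar y(x_0)=\delta$. We prove that $D^2\bar y(x_0)$ exists, and that $\bar u$ is discontinuous at $x_0$ if and only if $x_0$ is in the support of the multiplier, $D^2\bar y(x_0)$ has rank two and $\bar u(x_0)>\alpha(x_0)$. The jump is then exactly
$$\min\{2\lambda_2,\ \bar u(x_0)-\alpha(x_0)\},$$
where $\lambda_2$ is the smaller nonzero eigenvalue of $-D^2\bar y(x_0)$. We need no second order condition, no strict complementarity and no hypothesis on the shape of the active sets.

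The closest earlier work deals with the biharmonic obstacle problem, which corresponds to a linear state equation without control bounds. Frehse (1973) proved that its solutions have locally bounded second derivatives, and Caffarelli and Friedman (1979) proved that they are of class $C^2$ in the plane. In any dimension, Aleksanyan (2019) obtained more regularity under flatness and accessibility assumptions. Our Theorems 1 and 2 extend the first two results to active control bounds. We borrow from Caffarelli and Friedman the use of semicontinuous representatives, of the maximum principle for potentials and of the Hessian of the biharmonic kernel. We know of no published counterpart of the jump formula, even without control bounds. With these bounds, a new difficulty is that the control is only a difference of two truncated potentials. We overcome it by a differential inequality of Osgood type.

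Section 2 contains the assumptions. In Section 3 we show that the state has a Hessian at every point. The main results, Theorems 2 and 3, are proved in Section 4, and Section 5 is devoted to the examples.

## 2. The control problem

Let $\Omega\subset\mathbb R^n$, $n=2$ or $3$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $K\subset\bar\Omega$ be compact. We denote by $y_u\in H_0^1(\Omega)\cap C(\bar\Omega)$ the solution of
$$-\Delta y+a_0(x,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\Gamma. \tag{2.1}$$
Given $\Lambda>0$ and $\delta>0$, the control problem is
$$(\mathrm P_\delta)\quad\begin{cases}\min J(u)=\displaystyle\int_\Omega\Big(L_0(x,y_u)+\frac\Lambda2u^2\Big)dx\\ \alpha\le u\le\beta\ \text{ a.e. in }\Omega,\qquad |y_u|\le\delta\ \text{ in }K.\end{cases}$$
The following hypotheses are in force throughout.

**(A1)** $a_0$ and $L_0$ are Carathéodory functions of class $C^1$ in $y$, with $a_0(\cdot,0)\in L^p(\Omega)$ for some $p>n/2$ and $L_0(\cdot,0)\in L^1(\Omega)$. For every $M>0$ there are $C_M>0$ and $\psi_M\in L^p(\Omega)$ such that $0\le\partial_ya_0\le C_M$ and $|\partial_yL_0|\le\psi_M$ when $|y|\le M$.

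**(A2)** The functions $\alpha\le\beta$ belong to $C(\bar\Omega)$ and are locally Hölder continuous in $\Omega$. The function $a_0$ is locally Hölder continuous in $\Omega\times\mathbb R$.

For a feasible control $\bar u$ with state $\bar y$ we put $K_\pm=\{x\in K:\bar y(x)=\pm\delta\}$ and $K_\delta=K_+\cup K_-$. The sets $K_\pm$ are disjoint compact subsets of $\Omega$.

**DEFINITION 1** *A feasible control $\bar u$ is stationary if there are a finite measure $\bar\mu$ on $K$ and a function $\bar\varphi\in W_0^{1,q}(\Omega)$, for all $q<n/(n-1)$, such that*
$$-\Delta\bar\varphi+\partial_ya_0(x,\bar y)\bar\varphi=\partial_yL_0(x,\bar y)+\bar\mu\ \text{ in }\Omega, \tag{2.2}$$
$$\bar\mu=\bar\mu_+-\bar\mu_-,\qquad\bar\mu_\pm\ge0,\qquad\operatorname{supp}\bar\mu_\pm\subset K_\pm, \tag{2.3}$$
$$\bar u(x)=\operatorname{Proj}_{[\alpha(x),\beta(x)]}\big(-\bar\varphi(x)/\Lambda\big). \tag{2.4}$$

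Problem $(\mathrm P_\delta)$ is called strongly stable if $\inf(\mathrm P_\delta)-\inf(\mathrm P_{\delta'})\le C(\delta'-\delta)$ for $\delta'>\delta$ close to $\delta$. In the setting of Casas (2009), a local solution is stationary when the problem localized around it is strongly stable; see Theorem 2 there. By (5.1)–(5.4) of that paper, every local minimizer of $J(u)+\rho(\|y_u\|_{C(K)}-\delta)^+$ under the control bounds is also stationary, for the level $\max\{\delta,\|\bar y\|_{C(K)}\}$. Our results therefore apply in both situations.

In Sections 3 and 4, $\bar u$ is a stationary control. We define $\bar\varphi(x)\in[-\infty,+\infty]$ as the limit of its averages over $B_r(x)$, and $\bar u(x)$ by (2.4). We will see that this limit exists everywhere in $\Omega$ and that every point is a Lebesgue point of $\bar u$. Hence a discontinuity of $\bar u$ cannot be removed by a change on a null set. In upper and lower limits as $x\to x_0$ we allow $x=x_0$, and we define the jump by
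$$\operatorname{osc}\bar u(x_0)=\limsup_{x\to x_0}\bar u(x)-\liminf_{x\to x_0}\bar u(x).$$

Let $\Phi(z)=-\frac1{2\pi}\log|z|$ if $n=2$ and $\Phi(z)=\frac1{4\pi|z|}$ if $n=3$. We use three classical facts; see Landkof (1972) and, for the last one, Mattila (1995, Theorem 8.7).

**(F1)** If $V$ is bounded and superharmonic, every point $x$ is a Lebesgue point of $V$, and $\Phi(x-\cdot)$ is locally integrable for the measure $-\Delta V$.

**(F2)** If $\sigma\ge0$ is a nonzero measure with compact support and $\Phi*\sigma\le M$ on $\operatorname{supp}\sigma$, then $\Phi*\sigma\le M$ in $\mathbb R^n$.

**(F3)** A compact subset of $\mathbb R^3$ of finite length carries no nonzero measure $\sigma\ge0$ with $\int\Phi*\sigma\,d\sigma<\infty$.

We write $\langle f\rangle_{x,r}$ for the average of $f$ over $B_r(x)$, and $B_r=B_r(0)$. Matrices are measured in the operator norm.

## 3. Second derivatives of the optimal state

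We first introduce a local notation. Fix $x_0\in K_+$. The points of $K_-$ are reduced to this case by changing the signs of $\bar u,\bar y,\bar\varphi,\bar\mu$, which replaces $(\alpha,\beta)$ by $(-\beta,-\alpha)$. Take $R<1/4$ such that $\bar B_{2R}(x_0)\subset\Omega\setminus K_-$. If $x_0\in\operatorname{int}K$, we also require $\bar B_{2R}(x_0)\subset\operatorname{int}K$. Set
$$B=B_R(x_0),\qquad\nu=\Lambda^{-1}\bar\mu|_{B_{2R}(x_0)}\ge0,\qquad U=\Phi*\nu,\qquad V_\tau=\min\{U,\tau\}\quad(\tau\in\mathbb R).$$
Since $R<1/4$, we have $U\ge0$ in $B$, so each $V_\tau$ is bounded and superharmonic there.

By (2.2), $-\bar\varphi/\Lambda=h-U$ with $\Delta h\in L^{\min\{p,2\}}(B_{2R}(x_0))$. Hence $h$ is Hölder continuous in $\bar B$, and the averages of $\bar\varphi$ converge at every point of $B$. The functions $s=h-\beta$ and $t=h-\alpha$ are Hölder continuous with some exponent $\gamma\in(0,1)$, and (2.4) becomes
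$$g:=\beta-\bar u=\min\{U,t\}-\min\{U,s\}\ge0\quad\text{in }B. \tag{3.1}$$
In particular, $\bar u$ is upper semicontinuous in $B$, and
$$|g(z)-V_{t(x)}(z)+V_{s(x)}(z)|\le C|z-x|^\gamma\quad\forall x,z\in B. \tag{3.2}$$
By (F1), every point of $B$ is a Lebesgue point of $g$. The same representation shows that $\bar u$ is locally Hölder continuous in $\Omega\setminus\operatorname{supp}\bar\mu$. This also holds near an isolated point of $\operatorname{supp}\bar\mu$, where $\bar u$ coincides with one of the bounds. Near all these points $\bar y$ is of class $C^2$.

We extend $g$ by zero and write
$$w:=\delta-\bar y=w_0+\Phi*g .$$
Since $\Delta w_0=\beta-a_0(\cdot,\bar y)$ is Hölder continuous in $B$, we have $w_0\in C^2(B)$. Let $k(z)=D^2\Phi(z)$ for $z\ne0$. This kernel has zero trace and zero mean on spheres centered at the origin. We put
$$T_r(x)=\int_{|z-x|>r}k(x-z)g(z)\,dz,\qquad H_r(x)=D^2w_0(x)+T_r(x).$$
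For fixed $r>0$, both functions are continuous in $B$.

The first lemma is a pointwise form of a formula of Calderón and Zygmund (1952).

**LEMMA 1** *Let $x\in B$ and suppose that $T(x)=\lim_{r\to0}T_r(x)$ exists. Then $\Phi*g$ has a second order Taylor expansion at $x$, with Hessian $T(x)-g(x)I/n$.*

*Proof.* Take $x=0$. The potential of the characteristic function of $B_1$ has Hessian $-I/n$ in $B_1$. Subtracting a multiple of this function, which does not change $T_r(0)$, we may assume $\langle|g|\rangle_{0,r}\to0$. For $|\xi|=r$,
$$\begin{aligned}&(\Phi*g)(\xi)-(\Phi*g)(0)-\nabla(\Phi*g)(0)\cdot\xi-\tfrac12T_{2r}(0)\xi\cdot\xi\\&\quad=\int_{B_{2r}}\big[\Phi(\xi-z)-\Phi(-z)-\nabla\Phi(-z)\cdot\xi\big]g\,dz+O\Big(r^3\int_{|z|>2r}\frac{|g|}{|z|^{n+1}}dz\Big).\end{aligned}$$
By Hölder's inequality and scaling, the first integral is bounded by $Cr^2\langle g^4\rangle_{0,2r}^{1/4}=o(r^2)$. A decomposition into dyadic annuli shows that the last term is also $o(r^2)$. ∎

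For $n=3$ we need the closed convex cone
$$\mathcal C=\{(\operatorname{tr}S)I-S:\ S\text{ symmetric},\ S\ge0\}.$$
Every $N\in\mathcal C$ satisfies $N\ge0$, and hence $|N|\le\operatorname{tr}N$.

**LEMMA 2** *Let $V$ be bounded and superharmonic in $B_r(x)$, $c\in\mathbb R$ and $\omega=\langle|V-c|\rangle_{x,r}$. Then*
$$P=\lim_{\varepsilon\to0}\int_{\varepsilon<|z-x|<r}k(x-z)V(z)\,dz$$
*exists and $|P|\le C\sup|V|$. If $n=2$, then $|P|\le C\omega$. If $n=3$, there is $N\in\mathcal C$ such that*
$$\big|\tfrac13(V(x)-c)I-P-N\big|\le C\omega. \tag{3.3}$$
*The constant $C$ is absolute.*

*Proof.* We may assume $x=0$, $r=1$ and $c=0$. With $\theta=z/|z|$, define
$$\Psi(z)=\frac{I-2\theta\otimes\theta}{8\pi}\quad(n=2),\qquad\Psi(z)=\frac{I-\theta\otimes\theta}{8\pi|z|}\quad(n=3).$$
For $n=3$, $\Psi=D^2(|z|/8\pi)$, so $\Delta\Psi=D^2\Phi$ in the sense of distributions. For $n=2$, $\Psi$ is the trace-free part of $D^2(|z|^2(1-\log|z|)/8\pi)$, so $\Delta\Psi$ is the trace-free part of $D^2\Phi$.

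Let $\Psi_\varepsilon$ be the convolution of $\Psi$ with a radial mollifier supported in $B_\varepsilon$. Then $|\Psi_\varepsilon|\le C|z|^{2-n}$, $\Delta\Psi_\varepsilon=k$ outside $B_\varepsilon$, and $|\Delta\Psi_\varepsilon|\le C\varepsilon^{-n}$. By symmetry, $\int_{B_\varepsilon}\Delta\Psi_\varepsilon$ equals $0$ if $n=2$ and $-I/3$ if $n=3$.

Take $0\le\chi\in C_c^\infty(B_{3/4})$ with $\chi=1$ in $B_{1/2}$, and let $\sigma=-\Delta V$. Then
$$\int\chi\Psi_\varepsilon\,d\sigma=-\int_{B_\varepsilon}V\Delta\Psi_\varepsilon\,dz-\int_{\varepsilon<|z|<1/2}kV\,dz-\int_{1/2<|z|<1}V\Delta(\chi\Psi_\varepsilon)\,dz .$$
By (F1), the left hand side converges to $N=\int\chi\Psi\,d\sigma$, and the first term on the right converges to $0$ if $n=2$ and to $V(0)I/3$ if $n=3$. The last term has a limit of size $O(\omega)$, and $\int_{1/2<|z|<1}kV\,dz=O(\omega)$. Thus $P$ exists.

If $n=3$, then $N\in\mathcal C$ and (3.3) follows. Taking traces in (3.3) gives $|N|\le C\sup|V|$, and hence the bound for $P$. If $n=2$, then $P=-N+O(\omega)$ and $|N|\le C\int\chi\,d\sigma=-C\int V\Delta\chi\,dz\le C\omega$. ∎

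**THEOREM 1** *The state $\bar y$ belongs to $W^{2,\infty}_{\rm loc}(\Omega)$ and has a second order Taylor expansion at every point of $\Omega$. Its Hessian $D^2\bar y$ is locally bounded and satisfies*
$$-\operatorname{tr}D^2\bar y(x)=\bar u(x)-a_0(x,\bar y(x))\quad\forall x\in\Omega. \tag{3.4}$$
*If $n=2$, the trace-free part of $D^2\bar y$ is continuous in $\Omega$.*

*Proof.* It suffices to argue near $x_0\in K_+$. Let $B_r(x)\subset B$, and let $P_t$ and $P_s$ be given by Lemma 2 for $V_{t(x)}$ and $V_{s(x)}$. By (3.2), $T(x)$ exists and
$$T(x)-T_r(x)=P_t-P_s+O(r^\gamma). \tag{3.5}$$
By Lemma 1, $w$ has a Taylor expansion at $x$ with Hessian
$$H(x)=D^2w_0(x)+T(x)-g(x)I/n. \tag{3.6}$$
This gives (3.4). Using (3.5) with $r$ fixed, we see that $H$ is locally bounded. By the Calderón–Zygmund formula, $H$ coincides a.e. with the weak Hessian of $w$.

For $c\in\mathbb R$ define
$$\omega(x,r,c)=r^\gamma+\sum_{\tau\in\{s(x),t(x)\}}\big\langle|V_\tau-\min\{c,\tau\}|\big\rangle_{x,r}.$$
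Let $L=\max_{\bar B}t$ and $c_0=V_L(x_0)$. For $\tau\le L$ we have $|V_\tau-\min\{c_0,\tau\}|\le|V_L-c_0|$, so (F1) yields
$$\lim_{r\to0}\limsup_{x\to x_0}\omega(x,r,c_0)=0. \tag{3.7}$$
If $n=2$, then $|T(x)-T_r(x)|\le C\omega(x,r,c_0)$ by (3.5) and Lemma 2. Since $T_r$ is continuous, (3.7) shows that $T$ is continuous at $x_0$. ∎

We record what the same computation gives for $n=3$. Put $g_c(x)=\min\{c,t(x)\}-\min\{c,s(x)\}$. Applying (3.3) to $V_\tau$ with the constant $\min\{c,\tau\}$, we get from (3.5) and (3.6)
$$H(x)=H_r(x)-\tfrac13g_c(x)I-N_t+N_s+O(\omega(x,r,c)),\qquad N_t,N_s\in\mathcal C .$$
Taking traces in (3.3), we find $|N_s|\le\operatorname{tr}N_s\le(s(x)-c)^++C\omega(x,r,c)$. Therefore
$$\operatorname{dist}\big(H_r(x)-\tfrac13g_c(x)I-H(x),\ \mathcal C\big)\le(s(x)-c)^++C\omega(x,r,c). \tag{3.8}$$

## 4. Jumps of the optimal control

We keep the previous notation, now with $x_0\in K_+\cap\operatorname{int}K$. Then $w\ge0$ in $B$, and $w=0$ on $K_+\supset\operatorname{supp}\nu$. The Taylor expansion at a point $x\in K_+\cap B$ gives
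$$H(x)\ge0,\qquad H(x)e=0\ \text{ whenever }\ e=\lim_{j\to\infty}\frac{x_j-x}{|x_j-x|},\quad x_j\in K_+\setminus\{x\},\ x_j\to x. \tag{4.1}$$

The next lemma, a version of the continuity principle for potentials, shows that the jump can be computed along the support of the multiplier.

**LEMMA 3** *If $x_0\in\operatorname{supp}\nu$, then*
$$\operatorname{osc}\bar u(x_0)=\limsup_{x\to x_0,\ x\in\operatorname{supp}\nu}\big(\bar u(x_0)-\bar u(x)\big).$$

*Proof.* Let $l$ be the upper limit of $U$ at $x_0$ along $\operatorname{supp}\nu$. By (3.1) and the upper semicontinuity of $\bar u$, it is enough to show $\limsup_{x\to x_0}U(x)\le l$. We may assume $l<\infty$, so that $U(x_0)<\infty$ and $\nu(\{x_0\})=0$.

Write $U=U_r+U^r$, where $U_r$ is the potential of $\nu|_{B_r(x_0)}$. Given $\varepsilon>0$, choose $r_1<R$ with $U^{r_1}(x_0)>U(x_0)-\varepsilon$. Then choose $r<r_1$ such that $U^{r_1}>U(x_0)-\varepsilon$ and $U\le l+\varepsilon$ on $\bar B_r(x_0)\cap\operatorname{supp}\nu$. On this set,
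$$U_r\le U-U^{r_1}\le l-U(x_0)+2\varepsilon .$$
By (F2), this bound for $U_r$ holds everywhere. Since $U^r$ is continuous at $x_0$ and $U^r(x_0)\le U(x_0)$, we get $\limsup_{x\to x_0}U(x)\le l+2\varepsilon$. ∎

**THEOREM 2** *Let $n=2$ and let $\bar u$ be stationary. Then $\bar u$ is continuous in $\operatorname{int}K$ and $\bar y\in C^2(\operatorname{int}K)$. In particular, if $K=\bar\Omega$, then $\bar u\in C(\Omega)$ and $\bar y\in C^2(\Omega)$.*

*Proof.* We only have to consider a nonisolated point $x_0$ of $\operatorname{supp}\nu$. Let $H^\circ$ be the trace-free part of $H$. By (3.4), the smallest eigenvalue of $H$ is $\frac12(\bar u-a_0(\cdot,\bar y))-|H^\circ|$. Thus (4.1) gives
$$\bar u\ge a_0(\cdot,\delta)+2|H^\circ|\quad\text{on }K_+\cap B,$$
with equality at $x_0$. The right hand side is continuous by Theorem 1, so Lemma 3 yields $\operatorname{osc}\bar u(x_0)=0$. Now both the trace and the trace-free part of $D^2\bar y$ are continuous in $\operatorname{int}K$. ∎

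In dimension three, the trace-free part of the Hessian need not be continuous. The following proposition shows that along the active set the Hessian can jump in only one way.

**PROPOSITION 1** *Let $n=3$, $x_0\in K_+\cap\operatorname{int}K$, and suppose that $H(x_0)e=0$ for a unit vector $e$. Then*
$$\lim_{x\to x_0}\operatorname{dist}\big(H(x_0)-H(x),\ \mathcal C\big)=0. \tag{4.2}$$
*Moreover, as $x\to x_0$ with $x\in K_+$,*
$$H(x)=H(x_0)-\tfrac12\big(\bar u(x_0)-\bar u(x)\big)(I-e\otimes e)+o(1). \tag{4.3}$$

*Proof.* We take $x_0=0$ and proceed in five steps.

*Step 1. Proof of (4.2) when $U(0)\ge s(0)$.* In this case $c_0\ge s(0)$ and $g_{c_0}(0)=g(0)$. We use (3.8) with $c=c_0$, and let first $x\to0$ and then $r\to0$. Since $H_r(0)-g(0)I/3\to H(0)$, (4.2) follows from (3.7).

In Steps 2–4 we assume $U(0)<s(0)$, which means that the bound $\beta$ is strictly active at $0$. Then $g(0)=0$. Fix $0<\eta<s(0)-U(0)$ and consider the closed set
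$$E=\{x:U(x)\le s(0)-\eta\},$$
which contains $0$. We will show that the density of $g$ around $x$ remains small down to the scale $\operatorname{dist}(x,E)$. The constants $C$ do not depend on $\eta$, $x$, $r$, or on the numbers $\varepsilon$ and $r_0$ introduced below.

*Step 2. An estimate of $g$ in terms of the multiplier.* Define
$$m(x,r)=\int\frac r{(r+|\zeta-x|)^2}\,d\nu(\zeta),\qquad\text{so that}\qquad\nu(B_{2r}(x))\le9r\,m(x,r).$$
Let $|x|$ and $r>0$ be small, with $r\ge\operatorname{dist}(x,E)$, and pick $x'\in E\cap\bar B_r(x)$. Then
$$\int_r^\infty m(x,\tau)\frac{d\tau}\tau=\int\frac{d\nu(\zeta)}{r+|\zeta-x|}\le4\pi U(x')\le4\pi s(0). \tag{4.4}$$
Let $U'$ be the potential of $\nu|_{B_{2r}(x)}$. The oscillation of $U-U'$ on $\bar B_r(x)$ is at most $Cm(x,r)$. Comparing with its value at $x'$, we get
$$U\le U'+s(0)-\eta+Cm(x,r)\quad\text{in }B_r(x).$$
At the points of $B_r(x)$ where $g>0$ we have $U>s\ge s(0)-\eta/2$, and hence $\eta/2\le U'+Cm(x,r)$. We multiply by $g$, integrate and use Fubini's theorem:
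$$\frac\eta2\int_{B_r(x)}g\,dz\le\int_{B_{2r}(x)}\Phi*(g1_{B_r(x)})\,d\nu+Cm(x,r)\int_{B_r(x)}g\,dz. \tag{4.5}$$
Since $g$ is bounded, the right hand side is at most $Cr^3m(x,r)$. For $x=0$ all small radii are admissible, so dividing by $r^4$ and using (4.4) gives
$$\int_Bg(z)|z|^{-3}\,dz<\infty. \tag{4.6}$$

*Step 3. A differential inequality.* Let $\varepsilon>0$ be small. By (4.6) and $g(0)=0$, there is $r_0<R$ such that
$$3\int_{B_{r_0}}g(z)|z|^{-3}\,dz\le\varepsilon,\qquad|H_{r_0}(0)-H(0)|<\varepsilon .$$
The function $w_1=w-\Phi*(g1_{B_{r_0}})$ is of class $C^2$ in $B_{r_0}$, and $D^2w_1(0)=H_{r_0}(0)$. Take $x\ne0$ so small that $7|x|<r_0$ and $|D^2w_1-H(0)|<\varepsilon$ in $B_{7|x|}$. Define
$$Z(r)=\varepsilon+\frac13\int_{B_{r_0}}\frac{g(z)}{\max\{r,|z-x|\}^3}\,dz,\qquad0<r\le|x|.$$
Since $\max\{|x|,|z-x|\}\ge|z|/2$, we have $Z(|x|)\le2\varepsilon$. Moreover,
$$-Z'(r)=r^{-4}\int_{B_r(x)}g\,dz,\qquad\langle g\rangle_{x,6r}+|H_r(x)-H(0)|\le CZ(r). \tag{4.7}$$

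Suppose that $\operatorname{dist}(x,E)\le r\le|x|$ and $Z=Z(r)\le1/2$. We improve (4.5) by using the state constraint. Let $G=\Phi*(g1_{B_{6r}(x)})$. Because $H(0)e=0$, we have $\partial_e^2(w-G)\le CZ$ in $B_{3r}(x)$. If $\zeta\in\operatorname{supp}\nu\cap B_{2r}(x)$ and $0<\tau<r$, then $w(\zeta)=0\le w(\zeta\pm\tau e)$. Consequently,
$$2G(\zeta)\le G(\zeta+\tau e)+G(\zeta-\tau e)+CZr^2 .$$
We average over $\tau\in(0,r)$. Denoting by $d(z)$ the distance from $z$ to the line $\zeta+\mathbb Re$, we obtain
$$G(\zeta)\le\frac Cr\int_{B_{6r}(x)}g(z)\log\Big(1+\frac{2r}{d(z)}\Big)dz+CZr^2 .$$
By (4.7), the integral over $\{d\ge Zr\}$ is at most $Cr^3Z\log(1/Z)$. Since $g$ is bounded, the integral over $\{d<Zr\}$ is at most $Cr^3Z^2\log(1/Z)$. Thus $G(\zeta)\le Cr^2Z\log(1/Z)$. As $\Phi*(g1_{B_r(x)})\le G$, (4.5) and (4.7) lead to
$$-Z'(r)\le\frac{C_1}\eta\,\frac{m(x,r)}r\,Z(r)\log\frac1{Z(r)} .$$

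This says that the derivative of $\log\log(1/Z)$ is at most $C_1m(x,r)/(\eta r)$. Put $\kappa=\exp(-4\pi C_1s(0)/\eta)$, and let $\varepsilon$ be so small that $(2\varepsilon)^\kappa<1/2$. Integrating from $r$ to $|x|$ and using (4.4), we get $Z(r)\le Z(|x|)^\kappa$ as long as $Z(r)\le1/2$. By continuity $Z$ cannot reach $1/2$ in this range of radii, and therefore
$$Z(r)\le(2\varepsilon)^\kappa\quad\text{for all }r>0\text{ with }\operatorname{dist}(x,E)\le r\le|x|. \tag{4.8}$$

*Step 4. Proof of (4.2) when $U(0)<s(0)$.* Let $x\neq0$ be small. If $x\in E$, then $g(x)=0$ and $H(x)=\lim_{r\to0}H_r(x)$. By (4.7) and (4.8), $|H(x)-H(0)|\le C(2\varepsilon)^\kappa$.

If $x\notin E$, take $r=\operatorname{dist}(x,E)\le|x|$ and $c=s(x)$, so that $g_c(x)=0$. In $B_r(x)$ we have $U>s(0)-\eta$, whence $|V_{s(x)}-c|\le\eta+|s(x)-s(0)|$. Together with (3.2), (4.7) and (4.8), this gives
$$\omega(x,r,c)\le C\big(\eta+(2\varepsilon)^\kappa+|x|^\gamma\big).$$
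We insert this in (3.8), and use (4.7) and (4.8) to replace $H_r(x)$ by $H(0)$. Combining the two cases,
$$\limsup_{x\to0}\operatorname{dist}\big(H(0)-H(x),\mathcal C\big)\le C\big(\eta+(2\varepsilon)^\kappa\big).$$
Letting first $\varepsilon\to0$ and then $\eta\to0$ proves (4.2).

*Step 5. Proof of (4.3).* Let $x_j\to0$ with $x_j\in K_+$. Since $H$ is locally bounded, (4.2) shows that along a subsequence
$$H(0)-H(x_j)\to N=(\operatorname{tr}S)I-S,\qquad S\ge0 .$$
From $H(0)e=0$ and $H(x_j)\ge0$ we get $Ne\cdot e\le0$, that is, $\operatorname{tr}S\le Se\cdot e$. This forces $S=(\operatorname{tr}S)\,e\otimes e$, so $N=\frac12(\operatorname{tr}N)(I-e\otimes e)$. By (3.4), $\operatorname{tr}N=\lim(\bar u(0)-\bar u(x_j))$. Since the sequence was arbitrary, (4.3) follows. ∎

The proposition will bound the jump from above. For the lower bound we need the following lemma. Its proof is the usual stratification argument for obstacle problems; compare Caffarelli (1998).

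**LEMMA 4** *Let $n=3$. The points of $K_\delta\cap\operatorname{int}K$ at which $D^2\bar y$ has rank at least two are covered by countably many compact Lipschitz curves.*

*Proof.* Fix a countable dense set of unit vectors, and let $x$ be one of the points in question. By (4.1), all the limit directions of $K_\delta$ at $x$ lie in one line. Hence there are a vector $e$ in the fixed set and an integer $j$ such that
$$|x'-x|\le2|(x'-x)\cdot e|\quad\text{for all }x'\in K_\delta\cap B_{1/j}(x).$$
Group the points according to $(e,j)$ and divide each group into finitely many sets of diameter less than $1/j$. On each of these sets the map $x\mapsto x\cdot e$ has a Lipschitz inverse, which extends to a Lipschitz map on a compact interval. ∎

We can now prove the main result.

**THEOREM 3** *Let $n=3$, let $\bar u$ be stationary and let $x_0\in K_\delta\cap\operatorname{int}K$. If $x_0\in K_+$, let $0\le\lambda_1\le\lambda_2\le\lambda_3$ be the eigenvalues of $-D^2\bar y(x_0)$ and $d_0=\bar u(x_0)-\alpha(x_0)$. If $x_0\in K_-$, let them be the eigenvalues of $D^2\bar y(x_0)$ and $d_0=\beta(x_0)-\bar u(x_0)$. Then*
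$$\operatorname{osc}\bar u(x_0)=\begin{cases}\min\{2\lambda_2,d_0\}&\text{if }x_0\in\operatorname{supp}\bar\mu\text{ and }\lambda_1=0,\\0&\text{otherwise.}\end{cases} \tag{4.9}$$

*Proof.* We may assume $x_0\in K_+$. If $\lambda_1>0$, then $x_0$ is isolated in $K_+$ by (4.1). In this case, and also when $x_0\notin\operatorname{supp}\bar\mu$, we saw in Section 3 that $\bar u$ is continuous near $x_0$.

Suppose that $x_0\in\operatorname{supp}\nu$ and $\lambda_1=0$. Let $x_j\to x_0$ in $\operatorname{supp}\nu$, with $\bar u(x_0)-\bar u(x_j)\to\vartheta$. Clearly $\vartheta\le d_0$. By (4.3), in an orthonormal basis of eigenvectors of $H(x_0)$,
$$H(x_j)\to\operatorname{diag}\big(0,\ \lambda_2-\vartheta/2,\ \lambda_3-\vartheta/2\big). \tag{4.10}$$
Since $H(x_j)\ge0$, we also have $\vartheta\le2\lambda_2$. Lemma 3 gives $\operatorname{osc}\bar u(x_0)\le\min\{2\lambda_2,d_0\}$.

For the converse, take one of the curves of Lemma 4 and $M>0$. The restriction $\sigma$ of $\nu$ to the part of the curve where $U\le M$ satisfies $\int\Phi*\sigma\,d\sigma<\infty$. By (F3), $\sigma=0$. Thus, for $\nu$-almost every $x\in B$, either $U(x)=+\infty$ or $\operatorname{rank}H(x)\le1$.

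Since $x_0\in\operatorname{supp}\nu$, we can choose the sequence $\{x_j\}$ so that the same alternative holds for all $j$. If $U(x_j)=+\infty$, then $\bar u(x_j)=\alpha(x_j)$ and $\vartheta=d_0$. If $\operatorname{rank}H(x_j)\le1$, then the limit in (4.10) has rank at most one, so $\vartheta\in\{2\lambda_2,2\lambda_3\}$. In both cases $\vartheta\ge\min\{2\lambda_2,d_0\}$. ∎

**COROLLARY 1** *Let $n=3$ and let $\Sigma$ be the set of discontinuities of the stationary control $\bar u$ in $\operatorname{int}K$. Then $\Sigma$ consists of the points of $\operatorname{supp}\bar\mu\cap\operatorname{int}K$ where $D^2\bar y$ has rank two and $d_0>0$. It is covered by countably many Lipschitz curves, and $D^2\bar y$ is continuous at every point of $\operatorname{int}K\setminus\Sigma$.*

*Proof.* The assertions about $\Sigma$ follow from (4.9) and Lemma 4. For the last one, it suffices to consider $x_0\in(K_+\cap\operatorname{int}K)\setminus\Sigma$ with $\lambda_1=0$. By (3.4), the trace of $H(x_0)-H(x)$ tends to zero as $x\to x_0$. Since $|N|\le\operatorname{tr}N$ on $\mathcal C$, (4.2) implies $H(x)\to H(x_0)$. ∎

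**REMARK 1** *By (4.1), $\bar u$ is continuous at every point of $\operatorname{int}K$ where $K_\delta$ has two linearly independent limit directions. Also, if $x_0\in\Sigma\cap K_+$ and $\alpha(x_0)\le a_0(x_0,\delta)$, then $2\lambda_2\le\lambda_2+\lambda_3\le d_0$ by (3.4), and the jump equals $2\lambda_2$.*

## 5. Discontinuous controls for smooth data

By Theorem 2, a countable active set cannot produce a discontinuity in the plane when $K=\bar\Omega$ and the data are Hölder continuous. We show that in dimension three it can, and that the set $\Sigma$ can have positive length.

In this section $n=3$. The *axis* is the $x_1$-axis, and $x^\perp=(x_2,x_3)$. Fix $\chi\in C_c^\infty(B_1)$ with $0\le\chi\le1$ and $\chi=1$ in $B_{1/2}$.

**LEMMA 5** *Given $\varepsilon>0$ and $j\in\mathbb N$, there are a nonzero finite sum $\nu$ of positive Dirac masses on the axis in $B_{1/2}$, a function $\psi\in C_c(B_1)$, and $\ell,b\in C_c^\infty(B_1)$ such that, with $\varphi=\chi\,(\Phi*\nu)$,*
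$$-\Delta\varphi=\nu+\ell,\qquad\Delta\psi=-\min\{\varphi,1\}+b,$$
$$\psi\ge-\tfrac14|x^\perp|^2,\qquad\psi=0\ \text{ on }\operatorname{supp}\nu,\qquad\|\nu\|+\|\psi\|_\infty+\|\ell\|_{C^j}+\|b\|_{C^j}\le\varepsilon .$$

*Proof.* Let $S$ be the segment $|x_1|\le1/8$ of the axis and $0<M\le1$. Let $\nu_\infty$ be the uniform measure of mass $M$ on $S$. Let $\nu_i$ consist of masses $M/i$ at the midpoints of $i$ equal subsegments.

For $i\le\infty$, the potential $U_i=\Phi*\nu_i$ is less than $1$ outside $B_{1/4}$. Hence $\min\{U_i,1\}=\Phi*\sigma_i$, where $\sigma_i\ge0$ is axially symmetric, has mass $M$ and is supported in $\bar B_{1/4}$. Put
$$W_i(x)=\frac1{8\pi}\int|x-\zeta|\,d\sigma_i(\zeta).$$
Then $\Delta W_i=\min\{U_i,1\}$ and $0\le D^2W_i=\Psi*\sigma_i\le I/2$. By symmetry,
$$W_i(x)\le W_i(x_1,0,0)+\tfrac14|x^\perp|^2. \tag{5.1}$$

The set $\{U_\infty\ge1\}$ is a spheroid $D\bar B_1$ with foci at the ends of $S$, where $D=\operatorname{diag}(d_1,d_2,d_2)$, $d_2\le d_1$ and $1/8\le d_1\le1/4$. The measure $\sigma_\infty$ is its equilibrium distribution, which is the image under $D$ of the uniform measure of mass $M$ on the unit sphere; see Kellogg (1929).

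We compute $W_\infty$ by one-dimensional projections, a device used for interaction energies by Carrillo and Shu (2024). Let $d\theta$ be the uniform probability on the unit sphere, so that $|z|=2\int|z\cdot\theta|\,d\theta$. Under $\sigma_\infty/M$, the variable $\zeta\cdot\theta$ is uniformly distributed on $[-|D\theta|,|D\theta|]$. The mean of $|v-\tau|$ over $|\tau|\le l$ is at most $(v^2+l^2)/(2l)$, with equality for $|v|\le l$. Therefore
$$W_\infty(x_1,0,0)\le Q(x_1):=\frac M{8\pi}\int\Big(\frac{x_1^2\theta_1^2}{|D\theta|}+|D\theta|\Big)d\theta,$$
with equality on $S$. Since $|\theta_1|/8\le|D\theta|\le1/4$, the coefficients of the polynomial $Q$ are at most $M$.

As $i\to\infty$, $U_i\to U_\infty$ locally uniformly off $S$. Thus $\sigma_i\to\sigma_\infty$ weakly, and $\varepsilon_i=\max_{\bar B_1}|W_i-W_\infty|\to0$. For large $i$, the minimum principle gives $U_i\ge1$ in the open neighborhood $O=\{U_\infty>2\}$ of $S$. Then $W_i-W_\infty$ is harmonic in $O$, so it tends to zero locally in $O$ with all its derivatives.

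Choose a smooth function $0\le\xi\le1$ on the axis, equal to $1$ on $S$ and compactly supported in $O$, and set
$$Q_i(x_1)=Q(x_1)+\xi(x_1)(W_i-W_\infty)(x_1,0,0)+(1-\xi(x_1))\varepsilon_i .$$
For $|x_1|\le1$ we have $Q_i(x_1)\ge W_i(x_1,0,0)$, with equality on $S$. Fix $i$ so large that $Q_i$ is smooth and $\|Q_i-Q\|_{C^{j+2}}\le M$.

We take $\nu=\nu_i$ and $\psi=\chi\,(Q_i-W_i)$. Then $\psi=0$ on $S$, and $\psi\ge-|x^\perp|^2/4$ by (5.1). Since $\min\{\varphi,1\}=\chi\min\{U_i,1\}$, the two equations hold with
$$\ell=-2\nabla\chi\cdot\nabla U_i-U_i\Delta\chi,\qquad b=\Delta(\chi Q_i)-2\nabla\chi\cdot\nabla W_i-W_i\Delta\chi .$$
These functions are smooth, and the four norms in the statement are bounded by $C_jM$, with $C_j$ independent of $M$. It remains to choose $M$ small. ∎

**THEOREM 4** *Let $\Omega=B_4\subset\mathbb R^3$ and $K=\bar\Omega$. Let $F\subset\bar B_1$ be a nonempty compact subset of the axis, nowhere dense in the axis. Consider data of the form*
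$$a_0(x,y)=a(x),\qquad L_0(x,y)=\ell(x)y,\qquad a,\ell\in C^\infty(\bar\Omega),\qquad\Lambda=1,\qquad\alpha=-1,$$
*with $\beta\ge1$ constant.*

*1. For every $\lambda\ge1/2$, the data and $\delta$ can be chosen so that the unique solution of $(\mathrm P_\delta)$ is stationary and $\Sigma=F$. The set $K_\delta\setminus F$ consists of countably many isolated points, which carry $\bar\mu$. At each point of $F$ the jump is $1$ and the eigenvalues of $-D^2\bar y$ are $0,\lambda,\lambda$.*

*2. There are data and $\delta_1>0$ such that, for every $\delta\in[\delta_1,2\delta_1]$, the unique solution of $(\mathrm P_\delta)$ is stationary and $\Sigma=F$.*

*All these problems are strongly stable and satisfy the Slater condition.*

*Proof.* Choose distinct points $c_j$ of the axis in $B_{5/4}\setminus F$ whose set of accumulation points is $F$. Let $r_j>0$ be less than one third of the distance from $c_j$ to $F\cup\{c_i:i\ne j\}$. The balls $B_{r_j}(c_j)$ are disjoint, lie in $B_{3/2}$ and accumulate only at $F$.

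Apply Lemma 5 with $\varepsilon=2^{-j}r_j^{j+2}$ to obtain $\varphi_j,\psi_j,\ell_j,b_j$. With $z_j=(x-c_j)/r_j$, define
$$\bar\varphi=\sum_j\varphi_j(z_j),\quad\psi_*=\sum_jr_j^2\psi_j(z_j),\quad\ell_*=\sum_jr_j^{-2}\ell_j(z_j),\quad b_*=\sum_jb_j(z_j),$$
and $\bar u=-\min\{\bar\varphi,1\}$. The first series converges in $W_0^{1,q}(\Omega)$ for $q<3/2$, the second converges uniformly, and the last two converge in $C^\infty(\bar\Omega)$. We have
$$-\Delta\bar\varphi=\bar\mu+\ell_*,\qquad\Delta\psi_*=\bar u+b_*,\qquad\psi_*\ge-\tfrac14|x^\perp|^2 .$$
Here $\bar\mu\ge0$ is a finite, purely atomic measure with finitely many atoms in each ball. Its support $X$ is the union of $F$ and the atoms, and $\psi_*=0$ on $X$.

The function $\bar u$ is continuous off $F$. It equals $-1$ near each atom and $0$ outside the balls, so its jump at every point of $F$ is $1$.

Take a smooth function $\phi\ge0$ in $\mathbb R^3$ that vanishes exactly on $X$, and set
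$$w_*=\tfrac\lambda2|x^\perp|^2+\psi_*+\phi^2 .$$
Then $w_*\ge0$, its zero set is $X$, and $\Delta w_*-\bar u$ is smooth. Since $|\psi_*|\le2^{-j}\operatorname{dist}(\cdot,F)^2$ in $B_{r_j}(c_j)$, the Hessian of $w_*$ at each point of $F$ is $\operatorname{diag}(0,\lambda,\lambda)$. Finally, fix $\chi_1\in C_c^\infty(B_3)$ with $0\le\chi_1\le1$ and $\chi_1=1$ in $B_2$.

To prove the first part, take
$$\delta=\max_{\bar\Omega}w_*,\qquad\bar y=\chi_1(\delta-w_*),\qquad a=\bar u+\Delta\bar y,\qquad\ell=\ell_*,\qquad\beta=1 .$$
Then $a$ is smooth, $0\le\bar y\le\delta$, $K_\delta=X$, and (2.1)–(2.4) hold.

For the second part, take $\lambda=1$ and $\delta_1=\max\chi_1w_*$, and let $c=3072\,\delta_1$. Choose a smooth function $0\le\chi_2\le1$ that vanishes in $B_3$ and equals $1$ for $|x|\ge7/2$. The data are
$$a=\bar u-\Delta(\chi_1w_*),\qquad\ell=\ell_*-c\chi_2/|x|,\qquad\beta=\max\{1,c\}.$$
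Given $\delta\in[\delta_1,2\delta_1]$, put $l=(96\delta/c)^{1/4}\le1/2$, $\tau=(|x|-4+l)^+$ and
$$Y=\frac{c\,\tau^3(2l-\tau)}{24|x|},\qquad v=\Delta Y=\frac{c\,\tau(l-\tau)}{2|x|}.$$
Both functions vanish for $|x|\le4-l$. We have $0\le Y<2\delta$ and $0\le v\le\beta$ in $\bar\Omega$, while $Y=\delta$ and $v=0$ on $\Gamma$. The function $v$ is Lipschitz. Its Laplacian is the sum of $-c|x|^{-1}1_{\{|x|>4-l\}}$ and a positive measure on the sphere $|x|=4-l$. Hence $\mu'=\Delta v+c\chi_2/|x|$ is a nonnegative measure supported in $\{3\le|x|\le4-l\}$.

It follows that the control $\bar u+v$, the state $\delta-\chi_1w_*-Y$, the adjoint state $\bar\varphi-v$ and the multiplier $\bar\mu+\mu'$ satisfy (2.1)–(2.4). This control is feasible, and its set of discontinuities is $F$.

It remains to check optimality and the last assertion. In either case denote the stationary control, its state and its multiplier by $\hat u,\hat y,\hat\mu$. The state equation is affine. Thus, if $\alpha\le u\le\beta$ and $|y_u|\le\delta'$ with $\delta'\ge\delta$, (2.2)–(2.4) give
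$$J(u)-J(\hat u)\ge\tfrac12\|u-\hat u\|_{L^2(\Omega)}^2-\int_K(y_u-\hat y)\,d\hat\mu\ge\tfrac12\|u-\hat u\|^2_{L^2(\Omega)}-\|\hat\mu\|(\delta'-\delta).$$
This proves that $\hat u$ is the unique solution and that $(\mathrm P_\delta)$ is strongly stable. Finally, $\hat y>-\delta$ in $\bar\Omega$ and $\hat u\not\equiv\alpha$. By the strong maximum principle, the state of $\hat u+\varepsilon(\alpha-\hat u)$ satisfies $|y|<\delta$ in $\bar\Omega$ for small $\varepsilon>0$, which is the Slater condition. ∎

**REMARK 2** *With $F=\{0\}$, the first part gives a countable active set. With $F$ a Cantor set of positive length, it shows that the dimension one in Corollary 1 cannot be lowered. By Proposition 1 of Casas (2009), strong stability fails only for a null set of levels $\delta$. The second part shows that no such statement holds for the continuity of the control.*
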